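\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\ind}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\br}{\mathbf{r}}
\def\hat{\widehat}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\Large\bf Optimal Rates for Estimating a Conditional Expectation\\[2pt] with Auxiliary Information and Dimension Reduction}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A conditional expectation $E(Y|U=u_0)$ often has to be estimated from a training sample that also records an auxiliary vector $Z$, which will be unavailable at prediction time. Xie and Shao combined two kernel regressions with sufficient dimension reduction and obtained the rate $n^{-m/(2m+d_1)}$. Here $m$ is the order of smoothness and $d_1$ is the dimension of the central subspace for the relevant part of $Z$ given $U$. We show that the same conditional independence relations allow a faster rate. In the case covered by their proof, $d_1$ can be replaced by the dimension of the intersection of that subspace with the central subspace for $Y$ given $U$. The intersection can be trivial, which gives the rate $n^{-1/2}$, in models where both of their estimators have arbitrarily large dimension. In general, a second intersection also enters the rate. We construct an estimator with the new rate, prove its asymptotic normality, and give a matching lower bound at every distribution satisfying a regularity condition. Our smoothness threshold for the inner regression is at most half of the earlier one, and it cannot be lowered in general.
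\end{abstract}

\section{Introduction}

Prediction and treatment selection both call for an estimate of $\psi(u_0)=E(Y|U=u_0)$, where $Y$ is a response and $u_0$ is a given value of a $p$-dimensional covariate $U$. If $\psi$ has $m$ derivatives, the best rate from $n$ observations is $n^{-m/(2m+p)}$ \citep{stone}. Sufficient dimension reduction (SDR) looks for a $p\times d_0$ matrix $B$ with $Y\ind U\mid B^TU$ and thereby replaces $p$ by $d_0$ \citep{li,mazhu}. We write $\cS(B)$ for the column space of $B$. The smallest such space is the central subspace for $Y$ given $U$.

Training data often contain a further vector $Z$, such as intermediate outcomes, that will not be observed for future subjects. \citet{chen} used such a variable in a two-stage smoother to lower the asymptotic mean squared error, and \citet{hung} used it to improve the estimation of $B$. More recently, \citet{xia} and \citet{kwon} obtained gains from an additional sample of $(Z,U)$ without responses. No additional sample is available here.

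The closest work, and the source of the best rates known to us for this problem, is \citet{xs}. Its setting is
\begin{equation}\label{model}
Y\ind U\mid B^TU,\qquad Y\ind (Z,U)\mid V=C_z^TZ+C_u^TU,\qquad C_z^TZ\ind U\mid C^TU,
\end{equation}
where $B$, $C$ and $C_{zu}=(C_z^T,C_u^T)^T$ have full column ranks $d_0$, $d_1$ and $\bar d$. Xie and Shao estimate the inner regression $g(v)=E(Y|V=v)$ and then regress $\hat g(C_z^TZ+C_u^Tu_0)$ on $C^TU$. Their Theorem 1 gives asymptotic normality at the rate $n^{-m/(2m+d_1)}$. Their second estimator applies the same method to $(Y,Z,B^TU)$, with matrices $D_z,D_u,D$ in place of $C_z,C_u,C$. It has the rate $n^{-m/(2m+d_2)}$, where $d_2$ is the rank of $D$. Their bandwidth conditions require $2m>d_1$ (or $2m>d_2$) and $\bar m>\bar d$, where $\bar m$ is the order of smoothness in the inner step. They give no lower bound.

We determine the optimal rate under (\ref{model}) when $g$ is smooth enough. Let $\cG=\{C_ua: C_za=0\}$, the set of linear combinations of $U$ that are also linear combinations of $V$, and put
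\begin{equation}\label{dims}
d_*=\dim\{\cS(B)\cap\cS(C)\},\qquad \bar d_*=\dim\{\cS(B)\cap\cG\}.
\end{equation}
The optimal rate is $n^{-\gamma}$ with
\begin{equation}\label{gamma}
\gamma=\min\left\{\frac{m}{2m+d_*},\ \frac{\tilde m}{2\tilde m+\bar d_*}\right\},\qquad \tilde m=\max(m,\bar m),
\end{equation}
provided that $\bar m>\gamma\bar d$. Since $\gamma\le1/2$, this threshold is at most half of the earlier one.

The proof of Xie and Shao uses a Lebesgue density of $(C_z^TZ,C^TU)$; see their Lemma 6 and the definition before it (we follow the numbering of the arXiv version). It therefore covers matrices $C_z$ of full column rank. In that case $\bar d_*=0$, and our rate is $n^{-m/(2m+d_*)}$. We always have $d_*\le\min(d_0,d_1)$, and the inequality is strict unless one of $\cS(B)$ and $\cS(C)$ contains the other. In Example 1 below, $d_0=d_1=d_2$ is arbitrarily large and $d_*=0$. When $C_z$ has deficient rank, the second term in (\ref{gamma}) is the unavoidable cost of the inner step.

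The gain comes from using the first and third relations in (\ref{model}) together. By the third, the value $C_z^TZ_i$ observed at $U_i$ is a valid draw at every $u$ with $C^Tu=C^TU_i$. By the first, we may estimate $\psi$ at any $u$ with $B^Tu=B^Tu_0$. We therefore move each $U_i$ towards the second set while staying in the first. Only its $d_*$ coordinates in $\cS(B)\cap\cS(C)$ cannot be adjusted, and only these need smoothing.

Several of our tools are known. That averaging a smoother over some arguments improves its rate is the principle of partial means and marginal integration \citep{newey,linton}. Root-$n$ estimators of conditional means that rely on an independent additive error appear in \citet{duan}, \citet{msw} and \citet{dhm}. Undersmoothing on separate subsamples follows \citet{nr}. \citet{hm} showed that polynomial fits estimate a mean under covariate shift at the root-$n$ rate when the smoothness is half the dimension, with no smoothness of the densities. What is new here is the way the covariates are moved, the dimensions (\ref{dims}), and the proof that they govern the rate.

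Section 2 defines the estimator and gives examples. Section 3 states its rate, its limit distribution and the lower bounds. The proofs are in the Appendix.

\section{Methodology}

Let $(Y_i,Z_i,U_i)$, $i=1,\dots,n$, be independent copies of $(Y,Z,U)$. We write $\Pi_A$ for the orthogonal projection onto $\cS(A)$ and $A^\dagger$ for the Moore--Penrose inverse. Put $W=C_z^TZ$ and $\cW=\cS(C_z^T)$. On a space of dimension zero, Lebesgue measure is the unit mass and every kernel equals one. The matrices in (\ref{model}) need not have the smallest possible dimensions.

Let the columns of $F$ be an orthonormal basis of $\cS(B)\cap\cS(C)$, and define
\[
M=\Pi_B(I-\Pi_C),\qquad Q=M^\dagger,\qquad \tau(u)=u-Q(u-u_0).
\]
Thus $\tau(u)$ results from the shortest move that keeps $C^Tu$ fixed and brings $\Pi_Bu$ as close as possible to $\Pi_Bu_0$. Set
\[
S=F^T(U-u_0),\qquad V^*=C_z^TZ+C_u^T\tau(U),\qquad J=C_u^TQ.
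\]
Under the assumptions of Section 3, Lemma 1 below yields the identity behind our method: for $U$ near $u_0$,
\begin{equation}\label{key}
E\{g(V^*)\mid U\}=\psi(\tau(U))=\psi(u_0+FS).
\end{equation}
So $\psi(u_0)$ is the value at zero of a regression on the $d_*$-dimensional vector $S$.

Fix a compact convex set $\Omega$ with $u_0$ in its interior. Let $K$ and $\bar K$ be spherically symmetric Lipschitz probability densities supported in the unit balls of $\R^{d_*}$ and $\R^{\bar d}$. Let $\Lambda$ be a bounded function supported in the unit ball of $\R^p$, with integral one and vanishing moments of orders $1,\dots,m$. Given bandwidths $h$ and $\hbar$, put $b=h$ if $\bar d_*\ge1$ and $h>\hbar$, and $b=0$ otherwise. After discarding at most two observations, split the sample into parts $I_1,I_2,I_3$ of size $N=n/3$.

\medskip\noindent
{\it Step 1.} From $I_1$, compute SDR estimators $\hat B,\hat C,\hat C_z,\hat C_u$. Retain the $d_0-d_*$ largest singular values of $\Pi_{\hat B}(I-\Pi_{\hat C})$, and let $\hat Q$ be the Moore--Penrose inverse of the truncated matrix. Let $\hat F$ be an orthonormal basis of the part of $\cS(\hat B)$ orthogonal to the retained left singular vectors. Define $\hat V_i$, $\hat V_i^*$, $\hat S_i$ and $\hat J$ by substitution.

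\smallskip\noindent
{\it Step 2.} From $I_2$, compute the local polynomial regression $\hat g$ of $Y_j$ on $\hat V_j$, with degree $\bar m-1$, kernel $\bar K$ and bandwidth $\hbar$.

\smallskip\noindent
{\it Step 3.} For $i\in I_3$ with $U_i\in\Omega$, form
\begin{equation}\label{pseudo}
\hat Y_i^*=\int \hat g(\hat V_i^*+b\hat Jx)\Lambda(x)\,dx .
\end{equation}
Evaluate at zero the local polynomial regression of $\hat Y_i^*$ on $\hat S_i$, with degree $m-1$, kernel $K$ and bandwidth $h$. When $d_*=0$ this is the average of the $\hat Y_i^*$.

\medskip
A fit with a singular design matrix is set to zero. Our estimator $\hat\psi_*(u_0)$ is the average of the results of Step 3 over the three cyclic permutations of $(I_1,I_2,I_3)$. It does not depend on the choice of the basis $\hat F$. If $C_z$ has full column rank, (\ref{pseudo}) is simply $\hat g(\hat V_i^*)$. The integral matters for the rate only when $\bar d_*\ge1$ and $\psi$ is smoother than $g$.

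Let $\theta$ be the vector of entries of $(\Pi_B,\Pi_C,C_z,C_u)$, and let $\hat\theta$ be its estimator from Step 1. Let the columns of $H$ be an orthonormal basis of $\{a: C_za=0,\ C_ua\in\cS(B)\}$.

\begin{lemma}\label{lem:alg}
(i) The matrix $M$ has rank $d_0-d_*$, and $C^TQ=0$, $\Pi_BQ=\Pi_B-FF^T$ and $Q=Q(\Pi_B-FF^T)$. Hence
\[
C^T\tau(u)=C^Tu,\qquad B^T\tau(u)=B^T\{u_0+FF^T(u-u_0)\}.
\]
(ii) The matrix $H$ has $\bar d_*$ columns, $\cS(H)^\perp=\cW+C_u^T\cS(B)^\perp$, and $H^TC_u^T(F,Q)$ has full row rank.\\
(iii) For $\hat\theta$ near $\theta$, the matrices $\hat Q$ and $\hat F\hat F^T$ are smooth functions of $\hat\theta$, with values $Q$ and $FF^T$ at $\theta$.
\end{lemma}

The numbers $d_0-d_*$ and $\bar d-\bar d_*$ are the ranks of $M$ and of $(C_z^T,\,C_u^T(I-\Pi_B))$. Count the estimated singular values above a threshold that tends to zero more slowly than $\|\hat\theta-\theta\|$. By Weyl's inequality, both counts are correct with probability tending to one. We therefore treat $d_*$ and $\bar d_*$ as known.

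\medskip\noindent
{\bf Example 1.} Let $U$ have blocks $U^{(1)},U^{(2)},U^{(3)}$ of dimensions $k\ge0$, $r$ and $r$, and let
\[
Z=U^{(2)}+\eta,\qquad Y=g(Z+U^{(3)})+\epsilon,
\]
where $\eta\ind U\mid U^{(1)}$ and $\epsilon$ is centered and independent of $(Z,U)$. Put $X=U^{(2)}+U^{(3)}$, with value $x_0$ at $u_0$. Then (\ref{model}) holds with
\[
V=Z+U^{(3)},\qquad B^TU=(U^{(1)},X),\qquad C^TU=(U^{(1)},U^{(2)}).
\]
Here $C_z=I$, $\bar d=r$ and $d_0=d_1=k+r$, whereas $d_*=k$ and $\bar d_*=0$. Also $V^*=x_0+\eta$. For $k=0$, our estimator is thus a smearing estimate in the sense of \citet{duan}, with an estimated link.

The second estimator of Xie and Shao need not help either. Take $k=0$, $U$ uniform on $[-1,1]^{2r}$, $\epsilon$ standard normal, and $g(v)=\|v\|^2$ on the support of $V$. Let $\eta$ have independent components $\eta_j$ with density $\cos^2(\pi y/2)$ on $[-1,1]$. The matrices above then have the smallest possible dimensions. Moreover $E(Y|Z=z,X=x)=\sum_j\varphi(z_j,x_j)$, where
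\[
\varphi(z_1,x_1)=E\{(x_1+\eta_1)^2\mid |z_1-\eta_1|\le1,\ |x_1-z_1+\eta_1|\le1\}.
\]
If $D_z^Ta=0$ for some $a\ne0$, then $\sum_ja_j\,\partial_1\varphi(z_j,x_j)=0$ inside the support, so $\partial_1\varphi$ is constant. This is impossible, because $\varphi(\cdot,0)$ is even and not constant on $(-2,2)$. Thus $D_z$ has rank $r$, and $E(Z|X)=X/2$ gives $d_2=r$. Both rates of Xie and Shao are $n^{-m/(2m+r)}$, the same as without $Z$. Ours is $n^{-1/2}$ at every interior $u_0$.

\medskip\noindent
{\bf Example 2.} For the three examples of \citet{xs}, the matrices displayed there give the following dimensions.
\begin{center}
\begin{tabular}{cccccc}
\hline
their example & $d_0$ & $d_1$ & $d_2$ & $d_*$ & $\bar d_*$\\ \hline
1 & 3 & 1 & 1 & 1 & 1\\
2 & 2 & 3 & 1 & 1 & 1\\
3 & 2 & 1 & 2 & 0 & 1\\ \hline
\end{tabular}
\end{center}
Each of their two estimators loses to the other in one example, while neither $d_*$ nor $\bar d_*$ exceeds one. In all three examples $C_z$ has deficient rank, which is why we treat this case as well.

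\section{Asymptotic Properties}

Fix integers $m,\bar m\ge2$ and constants $L\ge1$ and $\delta>0$. Write $f_X$ for the density of $X$, and $A^+$ for the closed $1/L$-neighborhood of a set $A$. Let
\[
\Omega_0=\{\tau(u)-FF^T(u-u_0):u\in\Omega\}.
\]
This subset of $\{u:B^Tu=B^Tu_0\}$ contains $u_0$ and is small when $\Omega$ is small.

\begin{assumption}\label{A1}
(i) $\|Z\|\le L$, $\|U\|\le L$, $f_U\le L$, and $f_U\ge1/L$ on $\{u_0\}^+$. Given $U=u$, the vector $W$ has a density $q(w|C^Tu)\le L$ with respect to Lebesgue measure on $\cW$.\\
(ii) There is a compact set $\cV$ such that $f_V\ge1/L$ on $\cV^+$, and $w+C_u^Tu\in\cV$ whenever $u\in\Omega_0^+$ and $q(w|C^Tu)>0$.
\end{assumption}

\begin{assumption}\label{A2}
The error $\varepsilon=Y-g(V)$ satisfies $E(\varepsilon|Z,U)=0$ and $E(|\varepsilon|^{2+\delta}|Z,U)\le L$. The functions $g$ on $\R^{\bar d}$ and $\psi$ on $\R^p$, and their partial derivatives up to orders $\bar m$ and $m$ respectively, are continuous and bounded by $L$. The value $\psi(u)$ depends only on $B^Tu$, and
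\begin{equation}\label{iter}
\psi(u)=\int g(w+C_u^Tu)\,q(w|C^Tu)\,dw,\qquad u\in\Omega_0^+ .
\end{equation}
\end{assumption}

Assumption 1(ii) is a local form of Assumption 1 of Xie and Shao. Equation (\ref{iter}) is the law of iterated expectations, required at every point of $\Omega_0^+$. The first two relations in (\ref{model}) enter only through conditional means. Let $\cP(L)$ be the class of distributions satisfying Assumptions 1 and 2 for the given matrices, $u_0$ and $\Omega$. The next assumption is used only for limit distributions.

\begin{assumption}\label{A3}
The density $f_U$ is continuous on $\Omega$, the map $t\mapsto q(\cdot|t)$ is continuous in $L^1$, and $f_V(v)$ and $\sigma^2(v)=E(\varepsilon^2|V=v)$ are continuous on $\cV^+$.
\end{assumption}

\begin{assumption}\label{A4}
The bandwidths tend to zero, $nh^{d_*}/\log n\to\infty$ and $n\hbar^{\bar d}/\log n\to\infty$. The SDR estimators satisfy $\|\hat\theta-\theta\|=O_p(e_n)$ with $e_n=o\{\min(h,\hbar)\}$.
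\end{assumption}

Like Xie and Shao, we take the SDR estimators as given. They assume $e_n=n^{-1/2}$, following \citet{mazhu}. Put
\[
h_+=\max(h,\hbar),\qquad s_n^2=\frac1{nh^{d_*}}+\frac1{nh_+^{\bar d_*}} .
\]

We now define the constants in the limit distribution. Let $\br(y)$ be the vector of monomials in $y\in\R^{d_*}$ of degree less than $m$. The equivalent kernel and the bias operator of Step 3 are
\[
K^*(y)=\br(0)^T\Big(\int\br\br^TK\Big)^{-1}\br(y)K(y),\qquad
\cB\varphi(x)=\sum_{|\alpha|=m}\frac{\partial^\alpha\varphi(x)}{\alpha!}\int y^\alpha K^*(y)\,dy .
\]
Define $\bar K^*$ and $\bar\cB$ for Step 2 in the same way. Complete $H$ to an orthogonal matrix $(H,H_\perp)$, and put $v_0=C_u^Tu_0$, $\Gamma=H^TC_u^TF$ and $T=H_\perp^T(V^*-v_0)$. By Lemma 1,
\begin{equation}\label{Vstar}
V^*=v_0+H\Gamma S+H_\perp T .
\end{equation}
From now on, $f_S$ and $f_{S,T}$ denote densities on the event $U\in\Omega$, so they integrate to $P(U\in\Omega)$. Lemma 3 in the Appendix supplies a version of $f_{S,T}(s,\cdot)$ that is continuous in $L^1$ at $s=0$. Let $E_0$ and ${\rm Var}_0$ be computed with $S=0$ and with $T$ having density $f_0=f_{S,T}(0,\cdot)/f_S(0)$. With $\psi_F(s)=\psi(u_0+Fs)$, set
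\[
\beta=\cB\psi_F(0),\quad \bar\beta=E_0\{\bar\cB g(V^*)\},\quad
\varsigma^2=\frac{{\rm Var}_0\{g(V^*)\}}{f_S(0)},\quad
\bar\varsigma^2=E_0\left\{\frac{f_0(T)\sigma^2(V^*)}{f_V(V^*)}\right\}.
\]
Finally, let $k_n$ be the density on $\R^{\bar d_*}$ of the image of the signed measure $K^*(s)\Lambda(x)\bar K^*(z)\,ds\,dx\,dz$ under
\[
A_n(s,x,z)=h\Gamma s+bH^TJx+\hbar H^Tz .
\]
In particular, $k_n=1$ if $\bar d_*=0$.

\begin{theorem}\label{T1}
Let Assumptions 1, 2 and 4 hold.

\noindent(i) We have $\hat\psi_*(u_0)-\psi(u_0)=O_p(h^m+\hbar^{\bar m}+s_n+e_n)$. In particular, if $\bar m>\gamma\bar d$ and $e_n=O(n^{-\gamma})$, then $h\asymp n^{-\gamma/m}$ and $\hbar\asymp n^{-\gamma/\bar m}$ satisfy Assumption 4 and give
\[
\hat\psi_*(u_0)-\psi(u_0)=O_p(n^{-\gamma}).
\]
These bounds are uniform over any subclass of $\cP(L)$ on which the bound for $\hat\theta-\theta$ is uniform, and hence over $\cP(L)$ if the matrices are known.

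\noindent(ii) Suppose also that Assumption 3 holds, $\varsigma^2>0$, $\bar\varsigma^2>0$, $h^m+\hbar^{\bar m}=O(s_n)$ and $e_n=o(s_n)$. Then
\[
\frac{\hat\psi_*(u_0)-\psi(u_0)-h^m\beta-\hbar^{\bar m}\bar\beta}{\sigma_n}\Longrightarrow N(0,1),
\qquad
\sigma_n^2=\frac{\varsigma^2\int K^{*2}}{nh^{d_*}}+\frac{\bar\varsigma^2\int k_n^2}{n}\asymp s_n^2 .
\]

\noindent(iii) Suppose that $d_*=\bar d_*=0$, Assumption 3 holds, $\hbar^{\bar m}=o(n^{-1/2})$, and
\[
\hat\theta-\theta=N^{-1}\sum_{i\in I_1}\vartheta(Y_i,Z_i,U_i)+o_p(n^{-1/2})
\]
for a centered, square integrable $\vartheta$. Then $\sqrt n\{\hat\psi_*(u_0)-\psi(u_0)\}\Longrightarrow N(0,E\phi^2)$, where
\begin{align*}
\phi&=\frac{1_\Omega(U)}{P(U\in\Omega)}\{g(V^*)-\psi(u_0)\}+\rho(V)\varepsilon+\Delta\vartheta(Y,Z,U),\\
\Delta&=E\{\nabla g(V^*)^T\dot V^*\mid U\in\Omega\}-E\{\rho(V)\nabla g(V)^T\dot V\}.
\end{align*}
Here $\rho f_V$ is the density of $V^*$ given $U\in\Omega$, and $\dot V^*$ and $\dot V$ are the Jacobians of $\hat V^*$ and $\hat V$ with respect to $\hat\theta$ at $\theta$.
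\end{theorem}

For a direct comparison with Theorem 1(i) of Xie and Shao, let $C_z$ have full column rank and let $d_*\ge1$. Take $h=\lambda n^{-1/(2m+d_*)}$ and $\hbar^{\bar m}+e_n=o(h^m)$. Then part (ii) reads
\[
n^{m/(2m+d_*)}\{\hat\psi_*(u_0)-\psi(u_0)\}\Longrightarrow
N\Big(\lambda^m\beta,\ \lambda^{-d_*}\varsigma^2\int K^{*2}\Big).
\]
If $d_*=0$, part (iii) applies. There $h$ plays no role, and a suitable $\hbar$ exists as soon as $\bar m>\bar d/2$. We need neither $2m>d_1$ nor a derivative of any density. The two sets of regularity conditions are not nested, however. We assume that $(Z,U)$ is bounded and that $U$ has a bounded density. We also place the $m$ derivatives on $\psi$, as one does for the rate $n^{-m/(2m+d_0)}$, whereas they place them on their outer regression.

The method also applies to their second reduction. Use the covariate $B^TU$, the point $B^Tu_0$ and the matrices $(I,D_z,D_u,D)$ in place of $U$, $u_0$ and $(B,C_z,C_u,C)$. Take for $\Omega$ a ball whose interior contains the support of $B^TU$. Then $d_*$ becomes $d_2$, and $\bar d_*$ becomes the dimension of the null space of $D_z$. Theorem 1 applies as it stands if $B$ is known. If $B$ is estimated, we need a condition on $\varepsilon$ and on the residual
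\begin{equation}\label{xi}
\xi(x)=g(V^*+Jx)-\psi(u_0+FS+Qx),
\end{equation}
which in the next statement is formed after these replacements.

\begin{corollary}\label{cor}
Make the replacements above, and use $\hat B^TU_i$ and $\hat B^Tu_0$ in the estimator, where $\hat B$ is computed from $I_1$ and $\|\hat B-B\|=O_p(e_n)$. For the original covariate $U$, let $U$ and $E(Y^2|Z,U)$ be bounded. Suppose that
\begin{equation}\label{stab}
|E(\varepsilon\mid V+G_1Z+G_2U=v)|\le Lt,\qquad |E\{\xi(x)\mid S+G_3(U-u_0)=s\}|\le Lt
\end{equation}
for $v\in\cV^+$, for all sufficiently small $t$, $\|s\|$ and $\|x\|$, and for all matrices $G_1,G_2,G_3$ of norm at most $t$. Then the rate in Theorem 1(i) and the limit in Theorem 1(ii) remain valid.
\end{corollary}

Both conditional means in (\ref{stab}) vanish at $t=0$. So (\ref{stab}) is a Lipschitz condition in the matrices, of the same kind as Assumption 3(iii) of Xie and Shao.

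We next show that the relations (\ref{model}) permit no faster rate than $n^{-\gamma}$. The bound holds near each distribution satisfying the following assumption, even when the matrices are known. Write ${\rm hel}^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

\begin{assumption}\label{A5}
(i) The relations (\ref{model}) hold. The law $\mu(\cdot|v)$ of $Y$ given $V=v$ is defined for every $v$, with mean $g(v)$ and absolute central moment of order $2+\delta$ at most $L$. For $u$ in a neighborhood $\mathcal U$ of the support of $U$, the law $\int\mu(\cdot|w+C_u^Tu)q(w|C^Tu)\,dw$ depends only on $B^Tu$ and has mean $\psi(u)$.\\
(ii) The Hellinger distance between $\mu(\cdot|v)$ and its translate by $t$ is at most $L|t|$.\\
(iii) If $d_*\ge1$, then $\sqrt q$ is Lipschitz in both arguments, $q(\cdot|C^Tu)$ vanishes outside a fixed bounded set for $u\in\mathcal U$, and $\nabla\psi(u_0)\notin\cG$.
\end{assumption}

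Parts (ii) and (iii) bound Fisher information. If $C_z$ has full column rank, the gradient condition only says that $\nabla\psi(u_0)\ne0$.

\begin{theorem}\label{T2}
Let $P\in\cP(L)$ satisfy Assumption 5. There are constants $L'$ and $c>0$ with the following property. For all large $n$ there is $P_n\in\cP(L')$, satisfying (\ref{model}) with the same matrices, such that ${\rm hel}^2(P,P_n)\le1/(4n)$ and every estimator $\tilde\psi$ based on $n$ observations obeys
\[
\max_{P'\in\{P,P_n\}}P'\{|\tilde\psi-\psi_{P'}(u_0)|\ge cn^{-\gamma}\}\ge1/4 .
\]
\end{theorem}

Suppose that $\bar m>\gamma\bar d$ and that $C_z$ has full column rank. By Theorems 1 and 2, the rate $n^{-m/(2m+d_1)}$ is then optimal exactly when $\cS(C)\subseteq\cS(B)$. With deficient rank one can have $\gamma<m/(2m+d_1)$. In that case no estimator attains $n^{-m/(2m+d_1)}$ locally uniformly.

Our last result shows that the threshold $\gamma\bar d$ cannot be lowered in general. Its proof adapts the mixture construction of \citet{robins}, in the localized form used by \citet{kennedy}.

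\begin{theorem}\label{T3}
Take the matrices of Example 1 and $u_0=0$, so that $\bar d=r$ and $\gamma=m/(2m+k)$. If $m\le\bar m<\gamma\bar d$, then $\gamma'=2/(2+k/m+r/\bar m)$ is smaller than $\gamma$, and there are $L$ and $c>0$ such that, for all large $n$,
\[
\inf_{\tilde\psi}\sup_{P\in\cP(L)}P\{|\tilde\psi-\psi_P(0)|\ge cn^{-\gamma'}\}\ge1/4 .
\]
\end{theorem}

We do not determine the exact rate when $\bar m\le\gamma\bar d$. Also, Theorem 2 concerns the information in (\ref{model}). A further restriction, such as the second reduction, defines a smaller model. When both reductions are available, one can use whichever of Theorem 1 and Corollary 1 gives the larger exponent.

\section*{Appendix}

The letter $c$ denotes positive constants that may change from line to line. In the arguments leading to Theorem 1(i), they depend only on $L,\delta,m,\bar m,u_0,\Omega$, the matrices and the kernels. The probability bounds there are uniform in the same sense, which gives the uniformity claimed.

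\subsection*{Proof of Lemma 1}
\begin{proof}
(i) The range of $M$ is $\Pi_B\cS(C)^\perp$. A vector of $\cS(B)$ is orthogonal to this range if and only if it lies in $\cS(C)$. So the rank is $d_0-d_*$, and the projection onto the range is $MQ=\Pi_B-FF^T$. The range of $Q$ equals that of $M^T$, which lies in $\cS(C)^\perp$. Hence $C^TQ=0$ and $\Pi_BQ=MQ$. Finally, $Q=QMQ$.

(ii) Since $C_{zu}$ has full column rank, $C_u$ is injective on the null space of $C_z$. It therefore maps $\cS(H)$ bijectively onto $\cS(B)\cap\cG$. A vector $a$ is orthogonal to $\cW$ if and only if $C_za=0$, and to $C_u^T\cS(B)^\perp$ if and only if $C_ua\in\cS(B)$. This gives the second claim. For the third, $C_uH$ has linearly independent columns in $\cS(B)$, and $\Pi_B(F,Q)=(F,\Pi_B-FF^T)$ has range $\cS(B)$.

(iii) Let $\hat M=\Pi_{\hat B}(I-\Pi_{\hat C})$, and let $\hat\Pi$ be the spectral projection of $\hat M\hat M^T$ for its $d_0-d_*$ largest eigenvalues. At $\theta$ these eigenvalues are positive and the others are zero. Near $\theta$, the projection $\hat\Pi$ is thus an integral of the resolvent over a fixed contour, and so is smooth. Now
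\[
\hat Q=\hat M^T\hat\Pi(\hat M\hat M^T\hat\Pi+I-\hat\Pi)^{-1},\qquad \hat F\hat F^T=\Pi_{\hat B}-\hat\Pi .\qedhere
\]
\end{proof}

By part (iii), we may choose the basis $\hat F$ so that $\|\hat F-F\|=O_p(e_n)$. As $(Z,U)$ is bounded,
\begin{equation}\label{zeta}
\zeta:=\|\hat J-J\|+\max_i\big(\|\hat V_i-V_i\|+\|\hat V_i^*-V_i^*\|+\|\hat S_i-S_i\|\big)=O_p(e_n).
\end{equation}
Suppose that $U\in\Omega$ and that $\|S\|$ and $\|x\|$ are small. Then $u'=\tau(U)+Qx$ lies in $\Omega_0^+$, and $C^Tu'=C^TU$ and $B^Tu'=B^T(u_0+FS+Qx)$. Since $V^*+Jx=W+C_u^Tu'$, Assumption 1(ii) and (\ref{iter}) give
\begin{equation}\label{centre}
V^*+Jx\in\cV\quad\text{a.s.},\qquad E\{\xi(x)\mid U\}=0 .
\end{equation}
The case $x=0$ is (\ref{key}).

Lemmas 2--4 prepare the proof of Theorem 1. The first collects standard properties of local polynomials, allowing for a perturbed design. It is applied to both steps, so in it $K^*$ and $\cB$ belong to whichever fit is considered. We write $K_a^*(y)=a^{-k}K^*(y/a)$ in dimension $k$.

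\begin{lemma}\label{lem:lp}
Let $(X_j,\iota_j)$, $j\le N$, be i.i.d.\ in $\R^k\times\{0,1\}$. Let $P(X_j\in\cdot,\ \iota_j=1)$ have a density $f$ that is bounded above and away from zero on a fixed neighborhood of a compact set $\cX$. Suppose that $a\to0$, $Na^k/\log N\to\infty$ and $\max_j\|\hat X_j-X_j\|\le\zeta=o_p(a)$. Let $\ell_j(x)$ be the weights of the fit at $x$ of degree $l-1$ and bandwidth $a$, based on the $\hat X_j$ with $\iota_j=1$. Put
\[
\pi_j(x)=\iota_j(Na^k)^{-1}1\{\|X_j-x\|\le2a\}.
\]
Let $\varphi$ have bounded continuous derivatives of order $l$. The following statements hold uniformly in $j$ and in $x,\hat x\in\cX$ with $\|\hat x-x\|\le\zeta$.

\noindent(i) With probability tending to one,
\[
\sum_j\pi_j(x)\le c,\qquad |\ell_j(\hat x)|\le c\,\pi_j(x),\qquad \Big|\sum_j\ell_j(x)\varphi(\hat X_j)-\varphi(x)\Big|\le ca^l .
\]
(ii) If $f$ is continuous at every point of $\cX$, then
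\[
\Big|\ell_j(\hat x)-\frac{\iota_jK_a^*(X_j-x)}{Nf(x)}\Big|\le o_p(1)\,\pi_j(x),\qquad
\sum_j\ell_j(x)\varphi(\hat X_j)-\varphi(x)=a^l\{\cB\varphi(x)+o_p(1)\}.
\]
\end{lemma}

\begin{proof}
For $k=0$ the weights are $\iota_j/\sum_i\iota_i$, and Chebyshev's inequality suffices. Let $k\ge1$. For a compactly supported Lipschitz function $\chi$,
\begin{equation}\label{ulln}
\sup_{x\in\cX}\Big|\frac1{Na^k}\sum_j\iota_j\chi\Big(\frac{X_j-x}a\Big)-\int\chi(y)f(x+ay)\,dy\Big|=o_p(1).
\end{equation}
Indeed, at a fixed $x$, Bernstein's inequality bounds the probability of a deviation $t\le1$ by $2\exp(-cNa^kt^2)$. Both terms are Lipschitz in $x$ with constant $ca^{-k-1}\le cN^2$. A union bound over a net of mesh $N^{-3}$ proves (\ref{ulln}).

Taking $\chi$ above the indicator of the ball of radius 2 gives $\sum_j\pi_j(x)\le c$. If $\chi$ is supported in the unit ball and $\zeta\le a/2$, then
\begin{equation}\label{shift}
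\frac{\iota_j}{Na^k}\Big|\chi\Big(\frac{\hat X_j-\hat x}a\Big)-\chi\Big(\frac{X_j-x}a\Big)\Big|\le\frac{c\zeta}a\,\pi_j(x).
\end{equation}
For such $\chi$, (\ref{ulln}) therefore also holds with $\hat X_j$ in place of $X_j$. Now
\[
\ell_j(x)=\frac{\iota_j}{Na^k}\br(0)^T\hat\Sigma(x)^{-1}(\br K)\Big(\frac{\hat X_j-x}a\Big),\qquad
\hat\Sigma(x)=\frac1{Na^k}\sum_j\iota_j(\br\br^TK)\Big(\frac{\hat X_j-x}a\Big).
\]
By (\ref{ulln}), the eigenvalues of $\hat\Sigma(x)$ are uniformly bounded away from zero with probability tending to one. This gives the bound on $\ell_j$. The weights reproduce polynomials of degree less than $l$, so Taylor's theorem completes (i).

In (ii), $\hat\Sigma(\hat x)=f(x)\int\br\br^TK+o_p(1)$ uniformly, and (\ref{shift}) gives the first claim. Also $\sum_j\ell_j(x)\{(\hat X_j-x)/a\}^\alpha=\int y^\alpha K^*(y)\,dy+o_p(1)$ by (\ref{ulln}). A Taylor expansion to order $l$ gives the second claim.
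\end{proof}

The next lemma measures how widely the evaluation points of $\hat g$ are spread. With $O=(Z,U)$, define
\begin{align*}
\kappa(O,v)&=1_\Omega(U)K_h^*(S)\int\bar K^*_\hbar(v-V^*-bJx)\Lambda(x)\,dx,\\
\bar\kappa(O,v)&=\frac{1_\Omega(U)1\{\|S\|\le2h\}}{h^{d_*}\hbar^{\bar d}}\int_{\|x\|\le1}1\{\|v-V^*-bJx\|\le2\hbar\}\,dx .
\end{align*}
Then $|\kappa|\le c\bar\kappa$. By (\ref{centre}), both vanish for $v\notin\cV^+$ when $n$ is large. Put
\[
\bar\rho_n(v)=E\bar\kappa(O,v),\qquad \rho_n(v)=\frac{E\kappa(O,v)}{f_S(0)f_V(v)},\qquad \omega_n(U)=\frac{1_\Omega(U)K_h^*(S)}{f_S(0)},
\]
with $\rho_n=0$ outside $\cV^+$.

We use the following consequence of Fubini's theorem several times.
\begin{itemize}
\item[(F)] The image of a bounded density with bounded support under a surjective affine map has a bounded density. The bound is proportional to the original bound. Otherwise it depends only on the dimensions, the diameter of the support and a lower bound for the nonzero singular values of the map.
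\end{itemize}

\begin{lemma}\label{lem:spread}
Let Assumptions 1, 2 and 4 hold, and let $n$ be large.

\noindent(i) We have $f_V\le c$. For $s$ near zero, $f_{S,T}(s,\cdot)\le c$ and $1/c\le f_S(s)\le c$. Moreover,
\[
\sup_v\bar\rho_n(v)\le ch_+^{-\bar d_*},\qquad \int\bar\rho_n(v)\,dv\le c,\qquad \int E\bar\kappa^2(O,v)\,dv\le ch^{-d_*}\hbar^{-\bar d}.
\]
(ii) Under Assumption 3, $f_{S,T}(s,\cdot)\to f_{S,T}(0,\cdot)$ in $L^1$ as $s\to0$. Also $E_0g(V^*)=\psi(u_0)$, and
\[
\int k_n^2\asymp h_+^{-\bar d_*},\qquad E\{\rho_n^2(V)\varepsilon^2\}=\bar\varsigma^2\int k_n^2+o(h_+^{-\bar d_*}).
\]
If $d_*=\bar d_*=0$, then $E\{\rho_n(V)-\rho(V)\}^2\to0$.
\end{lemma}

\begin{proof}
(i) The map $(u,w)\mapsto w+C_u^Tu$ from $\R^p\times\cW$ is onto $\R^{\bar d}$, so (F) gives $f_V\le c$. Since $QF=0$, a version of $f_{S,T}(s,\cdot)$ is the density of the image of
\begin{equation}\label{slice}
(1_\Omega f_U)(u_0+Fs+z)\,q\{w|C^T(u_0+Fs+z)\}\,dz\,dw,\qquad (z,w)\in\cS(F)^\perp\times\cW,
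\end{equation}
under
\begin{equation}\label{slicemap}
(z,w)\mapsto H_\perp^T\{w+C_u^T(I-Q)z+C_u^TFs\}.
\end{equation}
We have $Qz=0$ for $z\in\cS(B)^\perp$, so this map is onto by Lemma 1(ii). For small $s$, the support of (\ref{slice}) is uniformly bounded by Assumption 1(ii). Thus (F) bounds $f_{S,T}$. The mass $f_S(s)$ of (\ref{slice}) is bounded above. It is bounded below because $\Omega\cap\{u_0\}^+$ contains a ball around $u_0$.

Let $\mathcal E=\{(s,x,z):\|s\|\le2,\|x\|\le1,\|z\|\le2\}$. By (\ref{Vstar}), $\bar\rho_n$ is the density of the image of $1_{\mathcal E}(s,x,z)f_{S,T}(hs,y)\,ds\,dx\,dz\,dy$ under
\[
(s,x,z,y)\mapsto v_0+hH\Gamma s+H_\perp y+bJx+\hbar z .
\]
Its integral is therefore at most $c$. Bounding $f_{S,T}$ by $c$ shows that $\bar\rho_n(v)$ is at most $c$ times the density, at $H^T(v-v_0)$, of the image of Lebesgue measure on $\mathcal E$ under $A_n$.

If $\bar d_*=0$, this is the required bound. Otherwise the matrix of $A_n/h_+$ contains the block $H^T$ when $h\le\hbar$, and the block $H^TC_u^T(F,Q)$ when $h>\hbar$. Both blocks are fixed and have full row rank. So (F) and a rescaling give $\bar\rho_n\le ch_+^{-\bar d_*}$. The same argument gives $|k_n|\le ch_+^{-\bar d_*}$. The last bound in (i) follows from $\bar\kappa\le ch^{-d_*}\hbar^{-\bar d}$.

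(ii) The convex set $\{z\in\cS(F)^\perp:u_0+z\in\Omega\}$ has a null boundary, and its interior points correspond to interior points of $\Omega$. By Assumption 3 and dominated convergence, (\ref{slice}) is continuous in total variation at $s=0$. The map (\ref{slicemap}) depends on $s$ only through a translation, and translation is continuous in $L^1$. This proves the first claim. Integrating $g(V^*)$ against (\ref{slice}) at $s=0$ and using (\ref{iter}) gives $E_0g(V^*)=\psi(u_0)$.

The function $k_n$ integrates to one, is supported in a ball of radius $ch_+$, and is bounded by $ch_+^{-\bar d_*}$. Together with the Cauchy--Schwarz inequality, this gives $\int k_n^2\asymp h_+^{-\bar d_*}$.

Use coordinates $v=v_0+Ht+H_\perp y$. Then $\rho_nf_V$ is the density of the image of
\[
K^*(s)\Lambda(x)\bar K^*(z)\,\frac{f_{S,T}\{hs,\ y-H_\perp^T(bJx+\hbar z)\}}{f_S(0)}\,ds\,dx\,dz\,dy
\]
under $(s,x,z,y)\mapsto(A_n(s,x,z),y)$. If the fraction is replaced by $f_0(y)$, the image density becomes $k_n(t)f_0(y)$. By the first claim and the continuity of translation, the $L^1$ distance between these two densities tends to zero. Both are bounded by $ch_+^{-\bar d_*}$, so
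\begin{equation}\label{L2}
\int\{\rho_n(v)f_V(v)-k_n(t)f_0(y)\}^2\,dv=o(h_+^{-\bar d_*}).
\end{equation}
Both are supported in $\cV^+$, where $\sigma^2/f_V$ is bounded and uniformly continuous. Hence
\[
E\{\rho_n^2(V)\varepsilon^2\}=\int(\rho_nf_V)^2\frac{\sigma^2}{f_V}
=\int k_n^2\int f_0^2(y)\frac{\sigma^2}{f_V}(v_0+H_\perp y)\,dy+o(h_+^{-\bar d_*}).
\]
The last integral is $\bar\varsigma^2$. The final claim is (\ref{L2}) with $d_*=\bar d_*=0$.
\end{proof}

Consider one assignment of $(I_1,I_2,I_3)$. Until the three assignments are averaged, $i$ ranges over $I_3$ and $j$ over $I_2$. Let $w_i$ be the weights of Step 3 and $\ell_j(v)$ those of Step 2. The result of Step 3 is
\[
\hat\psi^{(1)}=\sum_ja_jY_j,\qquad a_j=\sum_iw_i\int\ell_j(\hat V_i^*+b\hat Jx)\Lambda(x)\,dx .
\]

\begin{lemma}\label{lem:w}
Let Assumptions 1, 2 and 4 hold.

\noindent(i) $\sum_i|w_i|+\sum_j|a_j|=O_p(1)$ and $\sum_iw_i^2+\sum_ja_j^2=O_p(s_n^2)$.

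\noindent(ii) Under Assumption 3, $\sum_i|w_i-\omega_n(U_i)/N|=o_p(1)$ and
\[
\sum_i\{w_i-\omega_n(U_i)/N\}^2+\sum_j\{a_j-\rho_n(V_j)/N\}^2=o_p(s_n^2).
\]
\end{lemma}

\begin{proof}
Apply Lemma 2 to Step 3 with $\cX=\{0\}$ and $\iota_i=1_\Omega(U_i)$. Apply it to Step 2 with $\iota_j=1$ and $\cX$ the closed $1/(2L)$-neighborhood of $\cV$. Its conditions hold by Lemma 3 and (\ref{zeta}). By (\ref{centre}), all evaluation points with $w_i\ne0$ lie in the latter set with probability tending to one.

Since $\pi_i(0)\le1/(Nh^{d_*})$, all claims about $w_i$ follow at once. So does $\sum_j|a_j|=O_p(1)$. Multiplying the bounds for $w_i$ and $\ell_j$ gives, with probability tending to one,
\[
|a_j|\le c\bar a_j,\qquad \bar a_j=N^{-2}\sum_i\bar\kappa(O_i,V_j).
\]
Given $V_j$, the summands are i.i.d. Hence Lemma 3(i) yields
\begin{equation}\label{abar}
E\sum_j\bar a_j^2\le\frac1N\int\bar\rho_n^2f_V+\frac1{N^2}\int E\bar\kappa^2(O,v)f_V(v)\,dv
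\le\frac c{nh_+^{\bar d_*}}+\frac c{(nh^{d_*})(n\hbar^{\bar d})}.
\end{equation}
The first term on the right is $O(s_n^2)$ and the second is $o(s_n^2)$. This proves (i).

For (ii), Lemma 2(ii) and the uniform continuity of $f_V$ give, uniformly in $j$,
\[
|a_j-a_j'|\le o_p(1)\,\bar a_j,\qquad a_j'=\frac{\sum_i\kappa(O_i,V_j)}{N^2f_S(0)f_V(V_j)} .
\]
Thus $\sum_j(a_j-a_j')^2=o_p(s_n^2)$. Also $E(a_j'|V_j)=\rho_n(V_j)/N$. The expected sum of the conditional variances of the $a_j'$ is at most a constant times the last term of (\ref{abar}), which is $o(s_n^2)$.
\end{proof}

\subsection*{Proof of Theorem 1}
\begin{proof}
Let $\xi_n=\int\xi(bx)\Lambda(x)\,dx$, with value $\xi_{ni}$ at observation $i$. Adding and subtracting terms gives $\hat\psi^{(1)}-\psi(u_0)=R_1+\dots+R_5$, where
\begin{align*}
R_1&=\sum_ja_j\varepsilon_j,\qquad R_2=\sum_iw_i\xi_{ni},\\
R_3&=\sum_iw_i\int\Big\{\sum_j\ell_j(\hat V_i^*+b\hat Jx)g(\hat V_j)-g(\hat V_i^*+b\hat Jx)\Big\}\Lambda(x)\,dx,\\
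R_4&=\sum_iw_i\int\psi(u_0+FS_i+bQx)\Lambda(x)\,dx-\psi(u_0),\\
R_5&=\sum_iw_i\int\{g(\hat V_i^*+b\hat Jx)-g(V_i^*+bJx)\}\Lambda(x)\,dx-\sum_ja_j\{g(\hat V_j)-g(V_j)\}.
\end{align*}

(i) Condition on $I_1$ and on all values of $(Z,U)$. The $a_j$ are then fixed, and the $\varepsilon_j$ are independent and centered with bounded variance. Next condition on $I_1$ and the $U_i$. The $w_i$ are then fixed, and the $\xi_{ni}$ are independent and bounded. By (\ref{centre}), they are centered whenever $U_i\in\Omega$ and $\|S_i\|\le2h$. This covers every $i$ with $w_i\ne0$, with probability tending to one. Chebyshev's inequality and Lemma 4(i) give $R_1+R_2=O_p(s_n)$.

Lemma 2(i) gives $R_3=O_p(\hbar^{\bar m})$. By the moment conditions on $\Lambda$, the integral in $R_4$ equals $\psi_F(S_i)+O(h^m)$. Replacing $S_i$ by $\hat S_i$ costs $O_p(e_n)$, so Lemma 2(i) gives $R_4=O_p(h^m+e_n)$. Since $g$ is Lipschitz, (\ref{zeta}) and Lemma 4(i) give $R_5=O_p(e_n)$. Averaging over the three assignments proves the first bound.

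For the stated bandwidths, $h^m\asymp\hbar^{\bar m}\asymp n^{-\gamma}$ and $h_+\asymp n^{-\gamma/\tilde m}$. By (\ref{gamma}),
\[
s_n^2\asymp n^{-1+\gamma d_*/m}+n^{-1+\gamma\bar d_*/\tilde m}\asymp n^{-2\gamma}.
\]
Assumption 4 holds because $\gamma d_*<m$, $\gamma\bar d<\bar m$ and $m,\bar m\ge2$.

(ii) The same conditioning, with Lemma 4(ii), gives
\[
R_1=N^{-1}\sum_j\rho_n(V_j)\varepsilon_j+o_p(s_n),\qquad R_2=N^{-1}\sum_i\omega_n(U_i)\xi_{ni}+o_p(s_n).
\]
By Lemmas 2(ii) and 4(ii) and the continuity of $\bar\cB g$,
\[
\hbar^{-\bar m}R_3=N^{-1}\sum_i\omega_n(U_i)\,\bar\cB g(V_i^*)+o_p(1).
\]
The mean of this average tends to $\bar\beta$ by Lemma 3(ii), and its variance is $O\{1/(nh^{d_*})\}$. So $R_3=\hbar^{\bar m}\{\bar\beta+o_p(1)\}$.

The $m$th derivatives of $\psi$ are continuous and the $m$th moments of $\Lambda$ vanish. The integral in $R_4$ is therefore $\psi_F(S_i)+o(h^m)$ uniformly in $i$. Lemma 2(ii) then gives $R_4=h^m\{\beta+o_p(1)\}+O_p(e_n)$. Also $R_5=o_p(s_n)$.

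Each part of the sample is used once in Step 2 and once in Step 3. Averaging gives
\[
\hat\psi_*(u_0)-\psi(u_0)-h^m\beta-\hbar^{\bar m}\bar\beta=\frac1n\sum_{i=1}^n\phi_{ni}+o_p(s_n),
\]
where the $\phi_{ni}$ are independent copies of $\phi_n=\omega_n(U)\xi_n+\rho_n(V)\varepsilon$. The two summands of $\phi_n$ are centered and uncorrelated. Where $\omega_n\ne0$, we have $\xi_n=g(V^*)-\psi(u_0)+O(h)$. Lemma 3(ii) thus gives
\[
E\{\omega_n^2(U)\xi_n^2\}=h^{-d_*}\Big\{\varsigma^2\int K^{*2}+o(1)\Big\},
\]
and hence $E\phi_n^2=n\sigma_n^2\{1+o(1)\}\asymp ns_n^2$.

By Lemma 3(i), $|\omega_n(U)|$ and $|\rho_n(V)|$ are at most $cns_n^2$ and have bounded means. So $E|\phi_n|^{2+\delta}\le c(ns_n^2)^{1+\delta}$, and
\[
\frac{nE|\phi_n|^{2+\delta}}{(nE\phi_n^2)^{1+\delta/2}}\le cs_n^\delta\to0 .
\]
Lyapunov's theorem completes the proof of (ii).

(iii) Now $b=0$ and $s_n\asymp n^{-1/2}$. Also $\omega_n=1_\Omega/P(U\in\Omega)$ and $\xi_n=g(V^*)-\psi(u_0)$. The expansions of $R_1$ and $R_2$ in (ii) still hold, and Lemma 3(ii) lets us replace $\rho_n$ by $\rho$. Further, $R_3=o_p(n^{-1/2})$, and $R_4=0$ with probability tending to one. By Lemma 1(iii) and Taylor's theorem,
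\[
R_5=\Big\{\sum_iw_i\nabla g(V_i^*)^T\dot V_i^*-\sum_ja_j\nabla g(V_j)^T\dot V_j\Big\}(\hat\theta-\theta)+O_p(n^{-1}).
\]
Lemmas 3(ii) and 4(ii) and the Cauchy--Schwarz inequality give $\sum_j|a_j-\rho(V_j)/N|=o_p(1)$. By the law of large numbers, the expression in braces tends to $\Delta$ in probability. Averaging over the three assignments shows that $\hat\psi_*(u_0)-\psi(u_0)$ is the mean of $n$ independent copies of $\phi$, up to $o_p(n^{-1/2})$. The central limit theorem applies.
\end{proof}

\subsection*{Proof of Corollary 1}
\begin{proof}
The bound (\ref{zeta}) still holds, and no observation is removed by $\Omega$ with probability tending to one. Lemmas 2--4 and the treatment of $R_3,R_4,R_5$ are unchanged. Only the conditioning for $R_1$ and $R_2$ needs attention.

Condition on $I_1$, $I_3$ and the $\hat V_j$. The $a_j$ are then fixed, and the $\varepsilon_j$ are independent with bounded variance. By (\ref{stab}), their means are uniformly $O_p(e_n)$ for $\hat V_j\in\cV^+$. Hence $R_1=O_p(s_n+e_n)$.

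Under Assumption 3, the Lipschitz property of $\bar K^*$ gives $|\rho_n(\hat V_j)-\rho_n(V_j)|\le o_p(1)\bar\rho_n(V_j)$, where the $o_p(1)$ factor depends only on $I_1$. So Lemma 4(ii) holds with $\rho_n(\hat V_j)$ in place of $\rho_n(V_j)$, and
\[
R_1=N^{-1}\sum_j\rho_n(\hat V_j)\varepsilon_j+o_p(s_n)+O_p(e_n).
\]
Given $I_1$, the variables $\{\rho_n(\hat V_j)-\rho_n(V_j)\}\varepsilon_j$ are i.i.d. Their mean is $O_p(e_n)$ by (\ref{stab}), and their second moment is $o_p(ns_n^2)$ by Lemma 3(i). When $e_n=o(s_n)$, we recover the expansion of $R_1$ used for Theorem 1(ii).

The same argument treats $R_2$. Condition on $I_1$ and the $\hat S_i$, and use the second bound in (\ref{stab}) together with $|K_h^*(\hat S_i)-K_h^*(S_i)|\le o_p(1)h^{-d_*}1\{\|S_i\|\le2h\}$.
\end{proof}

\subsection*{Proof of Theorem 2}
\begin{proof}
It suffices to construct $P_n$ in the stated class with $n\,{\rm hel}^2(P,P_n)\le1/4$ and $|\psi_{P_n}(u_0)-\psi_P(u_0)|\ge2cn^{-\gamma}$. The total variation distance between the $n$-fold products is then at most $1/2$, and Le Cam's two-point argument gives the result.

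Let $\chi$ be a smooth function, in the dimension required, that is supported in the unit ball and has $0\le\chi\le\chi(0)=1$. Put $\alpha_n=c_0n^{-\gamma}$ with $c_0>0$ small.

\smallskip\noindent
{\it Case 1: $\gamma=\tilde m/(2\tilde m+\bar d_*)$.} Put $t_n=n^{-\gamma/\tilde m}$. Obtain $P_n$ from $P$ by adding
\[
\alpha_n\chi\{H^T(V-v_0)/t_n\}=\alpha_n\chi\{(C_uH)^T(U-u_0)/t_n\}
\]
to $Y$. This is a function of $V$ and also a function of $B^TU$, so (\ref{model}) and (\ref{iter}) are preserved. The same bump is added to $g$ and to $\psi$, and its derivatives up to order $\tilde m$ are bounded uniformly in $n$. The law of $(Z,U,\varepsilon)$ is unchanged, so $P_n\in\cP(L')$.

The target changes by $\alpha_n$. By (F), $(C_uH)^TU$ has a bounded density. Assumption 5(ii) then gives ${\rm hel}^2(P,P_n)\le c\alpha_n^2t_n^{\bar d_*}=cc_0^2/n$.

\smallskip\noindent
{\it Case 2: $\gamma<\tilde m/(2\tilde m+\bar d_*)$.} Then $d_*\ge1$ and $\gamma=m/(2m+d_*)$. Choose a unit vector $\upsilon\perp\cG$ with $\upsilon^T\nabla\psi(u_0)\ne0$. The vector $C_u^T\upsilon$ is orthogonal to the null space of $C_z$, so it lies in $\cW$. Put $t_n=n^{-\gamma/m}$ and
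\[
x_n(u)=\alpha_n\chi\{F^T(u-u_0)/t_n\}\,\upsilon .
\]
This is a function of $C^Tu$ and also a function of $B^Tu$. Hence
\[
q_n(w|C^Tu)=q\big(w-C_u^Tx_n(u)\,\big|\,C^T\{u+x_n(u)\}\big)
\]
is a well defined conditional density on $\cW$.

Define $P_n$ by replacing $q$ with $q_n$. Keep the law of $U$ and the law $\mu(\cdot|V)$ of $Y$ given $(Z,U)$. The vector $W$ determines $\Pi_{C_z}Z$. For the remaining part $(I-\Pi_{C_z})Z$, keep its conditional law given $(W,U)$, in a version supported in the ball of radius $L$.

The second and third relations in (\ref{model}) hold by construction. The law of $(Y,V)$ given $U=u$ under $P_n$ equals its law given $U=u+x_n(u)$ under $P$. Since $B^T\{u+x_n(u)\}$ is a function of $B^Tu$, Assumption 5(i) gives the first relation for large $n$. It also gives
\[
\psi_{P_n}(u)=\psi_P\{u+x_n(u)\}.
\]
The derivatives of $x_n$ up to order $m$ are bounded uniformly in $n$, and so are those of $\psi_{P_n}$. The function $g$ is unchanged.

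By Assumption 5(iii), $Z$ remains bounded and
\[
|q_n-q|+|\sqrt{q_n}-\sqrt q|\le c\alpha_n1\{\|F^T(u-u_0)\|\le t_n\}.
\]
By (F), $f_V$ changes by at most $c\alpha_n$. Take $L'\ge2L$ large. For large $n$, the map $u\mapsto u+x_n(u)$ sends the $1/L'$-neighborhood of $\Omega_0$ into its $1/L$-neighborhood. So Assumption 1(ii), with the same $\cV$, and (\ref{iter}) hold for $P_n$. Thus $P_n\in\cP(L')$.

Finally, ${\rm hel}^2(P,P_n)\le c\alpha_n^2t_n^{d_*}=cc_0^2/n$, and the target changes by $\alpha_n\upsilon^T\nabla\psi(u_0)+O(\alpha_n^2)$. In both cases, a sufficiently small $c_0$ completes the proof.
\end{proof}

\subsection*{Proof of Theorem 3}
\begin{proof}
We have $\gamma'=2/(1/\gamma+r/\bar m)<\gamma$. Let $U^{(1)}$, $U^{(2)}$ and $X=U^{(2)}+U^{(3)}$ be independent and uniform on $[-1,1]^k$, $[-1,1]^r$ and $[-3,3]^r$. For a positive integer $\nu$, put $\alpha=\nu^{-\bar m}$ and $t=\alpha^{1/m}$. Since $m\le\bar m$, we have $t\le1/\nu$.

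Fix a nonzero smooth function supported inside $[0,1]^r$, bounded by one and with integral zero. Divide $[0,1]^r$ into $\nu^r$ equal cubes, and let $\varphi_l$ be the copy of this function, of the same height, fitted to cube $l$. For $\lambda\in\{-1,1\}^{\nu^r}$, put $G_\lambda=\sum_l\lambda_l\varphi_l$. Then $\int G_\lambda=0$, and $c_1=\int G_\lambda^2>0$ depends on neither $\lambda$ nor $\nu$.

Take $\chi$ as in the previous proof. Under $P_\lambda^\pm$, let $\eta$ have the density $1+\chi(U^{(1)}/t)G_\lambda(y)$ on $[0,1]^r$ given $U$. Let $Z=U^{(2)}+\eta$ and $Y=\pm\alpha G_\lambda(V)+\epsilon$, where $V=X+\eta$ and $\epsilon$ is an independent standard normal variable. Then (\ref{model}) holds, and with $x=u^{(2)}+u^{(3)}$,
\[
\psi(u)=\pm\alpha\int_{[0,1]^r}G_\lambda(x+y)\{1+\chi(u^{(1)}/t)G_\lambda(y)\}\,dy,\qquad \psi(0)=\pm c_1\alpha .
\]
The derivatives of $g=\pm\alpha G_\lambda$ up to order $\bar m$ are at most $c\alpha\nu^{\bar m}=c$. Those of $\psi$ up to order $m$ are at most $c\alpha t^{-m}=c$. Also $f_V=6^{-r}$ on $[-2,3]^r$, and $x=0$ on $\Omega_0$. With $\cV=[-1,2]^r$, all these laws therefore belong to $\cP(L)$ for one large $L$.

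Let $\mathbb M_\pm$ be the law of the sample when $\lambda$ is uniformly distributed. The vectors $(Z_i,U_i)_{i\le n}$ have the same law under both mixtures, and they determine the errors $\eta_i$. Call a cube marked if it contains some $\eta_i$ with $\|U_i^{(1)}\|\le t$.

Each factor in the likelihood of $(Z_i,U_i)_{i\le n}$ involves at most one $\lambda_l$. Given these vectors, the $\lambda_l$ are therefore independent, and they are symmetric for unmarked cubes. Group the responses by the cube containing $V_j$. The groups are conditionally independent. Responses whose $V_j$ lies in no marked cube have the same conditional law under both mixtures. By convexity, a marked cube contributes at most $2\alpha^2$ per response to the conditional Kullback--Leibler divergence. Hence
\begin{align*}
{\rm KL}(\mathbb M_+,\mathbb M_-)&\le2\alpha^2\sum_{i,j=1}^n\mathbb M_+\{\|U_i^{(1)}\|\le t,\ V_j\text{ lies in the cube of }\eta_i\}\\
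&\le2\alpha^2n^2t^k\nu^{-r}=2n^2\alpha^{2/\gamma'}.
\end{align*}
The second inequality holds because $X_j$ has density at most one and is independent of $(U_i^{(1)},\eta_i,\eta_j)$, also when $i=j$.

Let $\nu$ be the smallest integer that makes this bound at most $1/2$. Then $\alpha\asymp n^{-\gamma'}$, and Pinsker's inequality bounds the total variation distance between the mixtures by $1/2$. The target equals $c_1\alpha$ under every $P_\lambda^+$ and $-c_1\alpha$ under every $P_\lambda^-$. The two-point argument, applied to the mixtures, finishes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Chen(1996)]{chen}
Chen, R. (1996). Incorporating extra information in nonparametric smoothing. {\it Journal of Multivariate Analysis}, 58, 133--150.

\bibitem[Delaigle et al.(2007)]{dhm}
Delaigle, A., Hall, P., and M\"uller, H.-G. (2007). Accelerated convergence for nonparametric regression with coarsened predictors. {\it Annals of Statistics}, 35, 2639--2653.

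\bibitem[Duan(1983)]{duan}
Duan, N. (1983). Smearing estimate: a nonparametric retransformation method. {\it Journal of the American Statistical Association}, 78, 605--610.

\bibitem[Holzmann and Meister(2024)]{hm}
Holzmann, H. and Meister, A. (2024). Multivariate root-$n$-consistent smoothing parameter free matching estimators and estimators of inverse density weighted expectations. arXiv:2407.08494.

\bibitem[Hung et al.(2016)]{hung}
Hung, H., Liu, C.-Y., and Lu, H. H.-S. (2016). Sufficient dimension reduction with additional information. {\it Biostatistics}, 17, 405--421.

\bibitem[Kennedy et al.(2024)]{kennedy}
Kennedy, E. H., Balakrishnan, S., Robins, J. M., and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. {\it Annals of Statistics}, 52, 793--816.

\bibitem[Kwon and Ham(2026)]{kwon}
Kwon, O.-R. and Ham, D. (2026). Black-box knowledge transfer across distinct feature sets. arXiv:2608.12403.

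\bibitem[Li(1991)]{li}
Li, K.-C. (1991). Sliced inverse regression for dimension reduction. {\it Journal of the American Statistical Association}, 86, 316--327.

\bibitem[Linton and Nielsen(1995)]{linton}
Linton, O. and Nielsen, J. P. (1995). A kernel method of estimating structured nonparametric regression based on marginal integration. {\it Biometrika}, 82, 93--100.

\bibitem[Ma and Zhu(2012)]{mazhu}
Ma, Y. and Zhu, L. (2012). A semiparametric approach to dimension reduction. {\it Journal of the American Statistical Association}, 107, 168--179.

\bibitem[M\"uller et al.(2006)]{msw}
M\"uller, U. U., Schick, A., and Wefelmeyer, W. (2006). Efficient prediction for linear and nonlinear autoregressive models. {\it Annals of Statistics}, 34, 2496--2533.

\bibitem[Newey(1994)]{newey}
Newey, W. K. (1994). Kernel estimation of partial means and a general variance estimator. {\it Econometric Theory}, 10, 233--253.

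\bibitem[Newey and Robins(2018)]{nr}
Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

\bibitem[Robins et al.(2009)]{robins}
Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. {\it Electronic Journal of Statistics}, 3, 1305--1321.

\bibitem[Stone(1980)]{stone}
Stone, C. J. (1980). Optimal rates of convergence for nonparametric estimators. {\it Annals of Statistics}, 8, 1348--1360.

\bibitem[Xia and Wainwright(2024)]{xia}
Xia, E. and Wainwright, M. J. (2024). Prediction aided by surrogate training. arXiv:2412.09364.

\bibitem[Xie and Shao(2021)]{xs}
Xie, B. and Shao, J. (2021). Nonparametric estimation of conditional expectation with auxiliary information and dimension reduction. {\it Journal of the American Statistical Association}, 116, 1346--1357. arXiv:1805.03353.

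\end{thebibliography}

\end{document}
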